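\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mf}{\mathfrak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sel}{sel}

\title{Existential Affine-Complete Formulas and Computable Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study region-based spatial logics with inclusion and convexity, admitting the Boolean operations as function symbols. Trybus showed that every rational polytope in $\R^3$ satisfies an affine-complete formula, one whose solutions are all affine equivalent. We show that in every dimension $n\geq2$ the formula can be chosen to be existential, and to remain affine-complete when the variables range over all regular open sets. We then ask which other regions have such formulas in the model of all regular open sets. In the plane, exactly the affine images of polygons with algebraic coefficients do. Our main result concerns $n\geq3$. A tuple of real polytopes satisfies an existential affine-complete formula if and only if it has an affine image with computable coefficients, and the prism over an $(n-1)$-dimensional convex body does so if and only if that body has a computable affine image. A ball has no such formula in any dimension $n\geq2$.
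\end{abstract}

\noindent\textbf{Keywords} spatial logic $\cdot$ affine geometry $\cdot$ existential definability $\cdot$ computable convex bodies

\section{Introduction}

\paragraph{History} How much of a shape can be conveyed by saying only which regions are convex and which are parts of which? Affine transformations preserve both notions, so at best we obtain a description up to affine equivalence. A formula that achieves this is called \emph{affine-complete}.

Davis, Gotts and Cohn \cite{DGC} showed that two bounded regular regions of the plane that are not affine equivalent can be told apart by a network of topological and convexity constraints. The network depends on both regions. Pratt \cite{Pratt} gave a single affine-complete first-order formula for each tuple of rational polygons, and Trybus \cite{Try16} built an axiomatisation of the rational plane on this construction. Recently Trybus \cite[Theorem 5.6]{Try26} proved that every rational polytope in $\R^3$ satisfies a formula that is affine-complete among rational polytopes, and suggested that higher dimensions behave alike. This is the theorem we improve.

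Much is known when the logical resources are unrestricted. Davis \cite{Davis} showed that contact and convexity define every affine-invariant analytical relation on suitable classes of closed regions, and every affine-invariant arithmetical relation on rational polygons. In a point-based language, Feldman \cite{Feldman} showed that the complete theory of a compact convex body determines it up to affine equivalence, in every dimension.

\paragraph{Choosing the logic} In view of Davis's theorem, the interesting question is how little logic an affine-complete formula needs. We allow only existential quantifiers, with Boolean terms. Such a formula amounts to a finite choice of finite diagrams. Each diagram names some auxiliary regions, and says which Boolean combinations are empty and which are convex. We also let the variables range over all regular open sets, so that the formula has to exclude every competitor, polyhedral or not. The results above do not say which regions can be described in this way.

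\paragraph{The focus of this article} Section \ref{sec:setup} fixes the terminology. In Section \ref{sec:every} we show that every tuple of rational polytopes, in every dimension $n\geq2$, has an existential affine-complete formula with rational witnesses (Theorem \ref{thm:rational}). This contains the theorem of \cite{Try26}, and needs only classical coordinate constructions. We also show that a ball has no existential affine-complete formula. In Section \ref{sec:two} we prove that in the plane the coordinate constructions are all there is: exactly the affine images of algebraic polygons can be described (Theorem \ref{thm:plane}).

The main result is Theorem \ref{thm:main} in Section \ref{sec:beyond}. From dimension three onwards, and in the model of all regular open sets, existential affine-complete formulas exist for all polytopes with \emph{computable} coefficients and for the prisms over all computable convex bodies. Up to affine equivalence, they exist for no other polytopes and no other prisms over convex bodies. The statement is in the spirit of the theorems of Higman \cite{Higman} on groups and Hochman \cite{Hochman} on subshifts, where effectively given objects acquire finite descriptions inside larger ones.

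\section{General setup}\label{sec:setup}

Throughout, $n\geq2$ and $0\in\N$. A \emph{region} is a subset of $\R^n$ equal to the interior of its closure. The regions form a Boolean algebra $RO(\R^n)$, in which $a\cdot b=a\cap b$, $-a=\R^n\setminus\cl a$, and $a+b$ is the interior of $\cl(a\cup b)$. Every open convex set, including $\emptyset$, is a convex region.

For $a=(a_0,\dots,a_n)$ with $(a_1,\dots,a_n)\neq0$, let $H(a)$ be the \emph{half-space} $\{a_0+\sum a_ix_i>0\}$. A \emph{polytope} (for $n=2$, a \emph{polygon}) is a Boolean combination of finitely many half-spaces. It need not be bounded or convex. It is \emph{rational}, \emph{algebraic} or \emph{computable} if the coefficients can be chosen to be real numbers of that kind. The rational polytopes form the subalgebra $ROQ(\R^n)$.

A \emph{convex body} is a bounded non-empty convex region. A convex body $K$ is \emph{computable} if both $K$ and $-K$ are unions of recursively enumerable families of rational open balls. Equivalently, one can compute rational convex polytopes $P\subseteq K\subseteq P'$ within any prescribed Hausdorff distance of each other.

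\begin{defn}
A \emph{model} is a Boolean subalgebra of $RO(\R^n)$ containing $ROQ(\R^n)$, with $\leq$ read as inclusion and $\mf{conv}$ as convexity. The smallest is the \emph{rational model} $\mf M^n$ and the largest is the \emph{full model} $\mf F^n$. A formula is \emph{existential} if it has the form $\exists\bar y\,\psi$, where $\psi$ is quantifier-free and may contain terms built with $\cdot,+,-,0,1$.
\end{defn}

An existential formula true of a tuple in one model is true of it in every larger model. In the language $\mathcal L_{\mf{conv},\leq}$ of \cite{Try26}, which has no function symbols, it can be written with prefix $\exists\cdots\exists\forall$. Indeed, we may name all subterms, express $z=x\cdot y$ by $\forall w\,(w\leq z\leftrightarrow w\leq x\wedge w\leq y)$, treat $+,0,1$ similarly, and reduce complements to these.\footnote{The universal quantifier cannot be dropped. Suppose a cube satisfies an existential formula without function symbols. Intersect the witnesses with a large cube, and apply a rational projective map that is close to the identity but not affine. No atomic formula changes its truth value, and the image of the cube is not a parallelepiped.}

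\begin{defn}
Two tuples are \emph{affine equivalent} if one invertible affine map takes the first to the second. A formula is \emph{affine-complete} in a model if all tuples satisfying it there are affine equivalent. A tuple is \emph{isolated} by $\phi$ if it satisfies $\phi$ in $\mf F^n$, and $\phi$ is existential and affine-complete in $\mf F^n$. It is \emph{isolated} if some formula isolates it.
\end{defn}

We use three standard facts; see \cite{vdD} for the first two and \cite{Wei} for background on the third.
\begin{enumerate}
\item[(F1)] A set definable without parameters in the ordered field $\R$ is a finite union of sets $\{P=0,Q_1>0,\dots,Q_l>0\}$ given by integer polynomials. We call it \emph{$\Q$-semialgebraic}. The real algebraic numbers form an elementary subfield of $\R$.
\item[(F2)] Every $\Q$-semialgebraic equivalence relation has a $\Q$-semialgebraic \emph{selector}: a map $\sel$ sending all elements of each class to one element of that class.
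\item[(F3)] Let $X$ be an \emph{effectively compact} computable metric space, that is, a compact one in which finite $2^{-k}$-nets can be computed. Let $Z\neq\emptyset$ be the zero set of a computable real function on $X$. If a computable map $G$ from $X$ to a computable metric space is constant on $Z$, then its value there is a computable point. (The inclusion of $G(Z)$ in a basic open ball is semi-decidable, so we can search for such balls of any radius.)
\end{enumerate}

\section{Every dimension}\label{sec:every}

\paragraph{Basic expressivity} As in \cite{Pratt,Try26}, the half-spaces are defined by
$$\mf{conv}(x)\wedge\mf{conv}(-x)\wedge x\neq0\wedge x\neq1,$$
since disjoint open convex sets are separated by a hyperplane. The \emph{cells} of a tuple $(a_1,\dots,a_k)$ are the $2^k$ products $\prod\pm a_i$. Its \emph{pattern} is the set of sign vectors whose cells are non-zero. Tuples with the same pattern satisfy the same Boolean equations.

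Call half-spaces $\{f_1>0\},\dots,\{f_k>0\}$ \emph{independent} if their normals are linearly independent. This holds exactly when all their cells are non-zero. For in the independent case $(f_1,\dots,f_k)$ maps onto $\R^k$. In the dependent case some non-trivial combination $\sum\lambda_if_i$ is a constant $\leq0$, and a cell with the signs of the $\lambda_i$ is empty.

An independent $n$-tuple \emph{codes} the point $p$ where its boundaries meet. For a half-space $h=\{f>0\}$, we have $p\in\cl h$ if and only if some cell of the code is contained in $h$. One direction holds because $p$ is in the closure of every cell. For the other, write $f=f(p)+\sum\lambda_if_i$ and take the signs of the $\lambda_i$. Hence $p\in h$, $p\in\partial h$ and $p=q$ are expressed by quantifier-free formulas, whichever codes are used.

A \emph{frame} is a tuple of half-spaces $h_0,\dots,h_n$ such that, for each $i$, those other than $h_i$ code a point $v_i\in h_i$. This is a quantifier-free condition $\mf{frame}(\bar h)$. It says that the $v_i$ are affinely independent and that $h_i$ is the set where the $i$th barycentric coordinate is positive. So every frame is an affine image of the \emph{standard frame}, which has $v_0=0$ and $v_i=e_i$.

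\begin{defn}
A relation is \emph{$\exists$-definable} if it is defined in $\mf F^n$ by an existential formula with the standard frame as parameters. Here points are represented by their codes, and a real number $t$ by the point $te_1$. An object is $\exists$-definable if its singleton is.
\end{defn}

\begin{lem}\label{lem:frame}
Every $\exists$-definable tuple of regions is isolated.
\end{lem}
\begin{proof}
Let $\psi(\bar x,\bar h)$ define $\bar r$. Affine transformations are automorphisms of $\mf F^n$ and act transitively on frames. So the solutions of $\exists\bar h\,(\mf{frame}(\bar h)\wedge\psi)$ are the affine images of $\bar r$.
\end{proof}

\paragraph{Addition and multiplication} The next lemma is a form of the constructions going back to von Staudt, also used in \cite{DGC,Pratt,Try26}. We only have to check that existential quantifiers suffice.

\begin{lem}\label{lem:coord}
The relation $p=(t_1,\dots,t_n)$, all $\Q$-semialgebraic relations on real numbers, and the relation $h=H(a)$ are $\exists$-definable. For arguments in $ROQ(\R^n)$, the witnesses can be chosen in $ROQ(\R^n)$.
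\end{lem}
\begin{proof}
Two half-spaces have parallel or equal boundaries exactly when they are not independent. Write $pq\parallel rs$ if $q-p$ and $s-r$ are linearly dependent. This holds if and only if there are $n-1$ independent half-spaces with boundaries through $p$ and $q$, each boundary being parallel or equal to a hyperplane through $r$ and $s$. So $\parallel$ is $\exists$-definable.

The $i$th axis is the intersection of the $\partial h_j$ with $j\neq0,i$. The projection $se_i$ of $p$ is the point of this axis that lies with $p$ on a hyperplane parallel or equal to $\partial h_i$. For $i\neq1$ we have $s=t$ if and only if $e_1e_i\parallel(te_1)(se_i)$. This defines the coordinates of $p$.

In the plane of the first two axes, $c=ab$ says that $(1,a)$ and $(b,c)$ are dependent, and $c=a+b$ says that $(a,b)-(c,0)$ and $e_2-e_1$ are dependent. Also $t>0$ says that $te_1\in h_1$. By (F1) we obtain all $\Q$-semialgebraic relations.

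Finally, a half-space $h$ equals $H(a)$ if and only if there are affinely independent points $p_0\in h$ and $p_1,\dots,p_n\in\partial h$ such that $a_0+\sum a_ix_i$ is positive at $p_0$ and zero at the others. In each step, rational data admit rational auxiliary points and hyperplanes.
\end{proof}

\begin{thm}\label{thm:rational}
Let $n\geq2$. Every tuple of algebraic polytopes is isolated. A tuple $\bar r$ of rational polytopes is isolated by a formula which, in every model and in particular in $\mf M^n$, is affine-complete and is satisfied by $\bar r$.
\end{thm}
\begin{proof}
Write $\bar r$ as a tuple of Boolean terms in half-spaces $H(a)$ with algebraic $a$. Each $\{a\}$ is $\Q$-semialgebraic, so Lemmas \ref{lem:coord} and \ref{lem:frame} apply. In the rational case all witnesses are rational, so $\bar r$ satisfies the formula in every model. A solution in any model is a solution in $\mf F^n$, hence an affine image of $\bar r$.
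\end{proof}

\paragraph{Patterns} To find the limits of existential formulas we need two observations. First, suppose $\bar a$ and $\bar a'$ have the same pattern. Then for every $\bar b$ there is $\bar b'$ such that $(\bar a,\bar b)$ and $(\bar a',\bar b')$ have the same pattern. It suffices to cut each non-zero cell of $\bar a'$, by parallel rational hyperplanes, into the required number of non-zero pieces, and to take sums of these. We call this \emph{splitting}.

Second, call $\prod h_i$ the \emph{simplex} of a frame, and $h_i\cdot\prod_{j\neq i}-h_j$ its $i$th \emph{vertex cell}. Then
\begin{equation}\label{eq:vertex}
\text{a convex set that meets every vertex cell contains the simplex.}
\end{equation}
Indeed, a point of the $i$th vertex cell is $q_i=v_i+\sum_{j\neq i}\lambda_j(v_i-v_j)$ with $\lambda_j>0$. If an affine function $g$ attains its minimum over the vertices at $v_i$, then $g(q_i)\leq g(v_i)$. So no point of the simplex can be strictly separated from the convex hull of $q_0,\dots,q_n$.

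\begin{lem}\label{lem:cert}
Let $\bar r$ satisfy an existential formula $\phi$ in $\mf F^n$. There is a tuple $\bar C$ of convex regions with the following property. If $\bar C'$ is a tuple of convex regions and $(\bar r',\bar C')$ has the pattern of $(\bar r,\bar C)$, then $\bar r'$ satisfies $\phi$ in $\mf F^n$.
\end{lem}
\begin{proof}
Fix witnesses $\bar b$, and consider the value $A$ of each term to which $\phi$ applies $\mf{conv}$. If $A$ is convex, put it in $\bar C$. If not, then $\cl A$ is not convex, so some segment with both ends in $A$ meets $-A$. Complete its ends to a frame with all vertices in $A$. Then $A$ meets every vertex cell and $-A$ meets the simplex. Put the half-spaces of this frame and their complements in $\bar C$.

Given $(\bar r',\bar C')$, obtain $\bar b'$ by splitting. Boolean equations keep their truth values. Convex terms stay convex, being equal to members of $\bar C'$. The frames stay frames, so the other terms stay non-convex by \eqref{eq:vertex}.
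\end{proof}

\begin{prop}\label{prop:ball}
For $n\geq2$, no ball is isolated.
\end{prop}
\begin{proof}
Let a ball $R$ satisfy an existential $\phi$, and take $\bar C$ from Lemma \ref{lem:cert}. The closed sets $\partial R\cap\partial C_i$ have nowhere dense boundaries in $\partial R$. Choose $p\in\partial R$ outside these boundaries. If $p\in\partial C_i$, then $\partial C_i$ contains a spherical cap around $p$. In that case $\cl C_i$ contains the convex hull of the cap, and is supported by the tangent hyperplanes along the cap, so $C_i$ agrees with $R$ near $p$. Hence $p$ has a ball neighbourhood $O$ such that every $C_i\cap O$ is $\emptyset$, $O$ or $R\cap O$.

Choose a half-space $h$ such that $R\cdot-h$ is non-zero and has its closure in $O$. For $C_i$ of the third kind, connectedness gives $C_i\cdot-h=R\cdot-h$. Multiply $R$ and these $C_i$ by $h$. This moves $R\cdot-h$ from the cell containing $O\cdot R$ to the cell containing $O\cdot-R$, and both stay non-zero. So $R\cdot h$, which is not an ellipsoid, satisfies $\phi$.
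\end{proof}

\section{Two dimensions}\label{sec:two}

Bukh and Jeffs \cite{BJ} proved that the intersection pattern of bounded open convex sets in the plane can be realised by polygons. We need a variant for regularised cells and possibly unbounded sets, so we include a proof.

\begin{lem}\label{lem:polygon}
Every tuple of convex regions of $\R^2$ has the pattern of a tuple of convex polygons.
\end{lem}
\begin{proof}
We may omit entries equal to $0$ or $1$. Choose coordinates so that no vertical ray lies in the boundary of the recession cone of any $C_i$. Then
$$C_i=\{(x,y):x\in I_i,\ l_i(x)<y<u_i(x)\},$$
with $I_i$ an open interval, $l_i$ convex and $u_i$ concave. One of the two functions may be identically infinite, and we then disregard it. The others have finite limits at finite ends of $I_i$, and finite limiting slopes at infinite ends. For a failure of either would give a vertical recession direction not interior to the recession cone.

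In each non-zero cell mark a point that lies on no $\partial C_i$ and over no end of an $I_i$. Choose $x_0<\dots<x_N$, including the finite ends and the abscissae of the marked points, as follows.
\begin{enumerate}
\item[(a)] The points $x_0,x_N$ lie strictly beyond all finite ends, and functions with different limiting slopes are there already in their eventual strict order.
\item[(b)] Each $[x_k,x_{k+1}]$ has an endpoint $b$, not an end of any $I_i$, such that every strict inequality at the other endpoint, between functions defined on this interval, also holds at $b$.
\end{enumerate}
To obtain (b), give each $a\in\R$ a neighbourhood in which the strict inequalities at $a$ persist and which contains no end except possibly $a$. Between consecutive prescribed abscissae, take a tagged partition subordinate to these neighbourhoods (Cousin's lemma), and cut each piece at its tag.

Replace each function by its linear interpolant at the $x_k$ in its domain, continued on unbounded pieces with its limiting slope. This preserves convexity and concavity, so it yields convex polygons. By continuity the marked points stay in their cells. Conversely, over $(x_k,x_{k+1})$ the new functions are ordered, ties included, as the old ones are at $b$. Over the two unbounded pieces the same holds with $b=x_0$ or $b=x_N$. A non-zero new cell contains a point off the graphs and the lines $x=x_k$. Some point over the corresponding $b$ has the same position relative to the old functions, and so does a neighbourhood of it. Hence the old cell is non-zero too.
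\end{proof}

\begin{thm}\label{thm:plane}
A tuple of regions of $\R^2$ is isolated if and only if it is affine equivalent to a tuple of algebraic polygons.
\end{thm}
\begin{proof}
One direction is Theorem \ref{thm:rational}. Let $\phi$ isolate $\bar r$, and take $\bar C$ from Lemma \ref{lem:cert}. By Lemma \ref{lem:polygon} and (F1), some tuple $\bar C'$ of convex algebraic polygons has the pattern of $\bar C$. Splitting gives algebraic polygons $\bar r'$ such that $(\bar r',\bar C')$ has the pattern of $(\bar r,\bar C)$. Then $\bar r'$ satisfies $\phi$.
\end{proof}

\section{Beyond two dimensions}\label{sec:beyond}

From now on $n\geq3$ and $d=n-1$. We identify $\R^d$ with the hyperplane $x_n=0$. We first show that the extra dimension lets existential formulas apply affine maps to convex subsets of $\R^d$. We use this to lay out an infinite computation along a parabola. A single convex set then carries infinitely many copies of a piece of an unknown body along the same parabola, and the computation tests these copies against points and half-spaces.

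\paragraph{Cylinders and sections} A \emph{cylinder in direction $v\neq0$} is a non-empty convex region invariant under translation along $v$. This relation between a region and a vector is $\exists$-definable. Indeed, an open convex set containing a line is invariant along that line. So a convex region is such a cylinder exactly when it contains a non-zero product of $n$ half-spaces whose boundaries are parallel to $v$.

\begin{lem}\label{lem:section}
Let $h$ be a half-space, and let $C,D$ be convex regions meeting $\partial h$. Then $C\cap\partial h\subseteq D$ if and only if
$$C\cdot D\cdot-h\neq0\ \wedge\ \mf{conv}(C\cdot h+C\cdot D).$$
\end{lem}
\begin{proof}
Suppose $C\cap\partial h\subseteq D$. The open set $C\cap D$ meets $\partial h$, hence $-h$. A segment from $C\cap h$ to $(C\cap D)\setminus h$ meets $\partial h$ in a point of $C\cap D$. So the open set $(C\cap h)\cup(C\cap D)$ is convex, and therefore equals $C\cdot h+C\cdot D$.

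Conversely, let $X=C\cdot h+C\cdot D$ be convex, let $b\in C\cdot D\cdot-h$, and let $z\in C\cap\partial h$. The segment from $b$ to $z$ extends into $C\cdot h$. Hence $[b,z)\subseteq X\cdot-h\subseteq D$, and $z\in\cl D$. Thus the relatively open set $C\cap\partial h$ lies in $\cl D\cap\partial h$. The relative interior of the latter is $D\cap\partial h$, because $D$ meets $\partial h$.
\end{proof}

A \emph{figure} is a non-empty open convex subset $K$ of $\R^d$, and we represent it by the cylinder $K\times\R$. The map $A\mapsto A\times\R$ embeds $RO(\R^d)$ in $RO(\R^n)$, so Boolean relations between figures are $\exists$-definable. So is every figure that is a rational polytope.

\begin{lem}\label{lem:maps}
For each affine transformation $T$ of $\R^d$ with algebraic coefficients, the relation $L=T(K)$ between figures is $\exists$-definable.
\end{lem}
\begin{proof}
By Gaussian elimination, $T$ is a composite of invertible maps $x\mapsto x+\ell(x)u$, where the affine function $\ell$ and the vector $u$ are algebraic. So assume $T$ has this form. Let $\Pi$ be the hyperplane $x_n=\ell(x)$ and let $v=(-u,1)$. As $T$ is invertible, $v$ is not parallel to $\Pi$. Projection along $v$ takes $(x,\ell(x))$ to $(T(x),0)$. Hence $L=T(K)$ if and only if some cylinder in direction $v$ agrees with $K\times\R$ on $\Pi$ and with $L\times\R$ on $x_n=0$. Apply Lemma \ref{lem:section}.
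\end{proof}

Write the points of $\R^d$ as $(x,y)$, with $x\in\R^{d-1}$ and $y\in\R$. Let $e$ be the first unit vector of $\R^{d-1}$; this is where we need $n\geq3$. We use \emph{parabolic coordinates}
$$\la x,w\ra:=(x,\,w+|x|^2).$$
For $\theta=(s,c)\in\R^{d-1}\times\R$ and $q>0$ put
$$T_\theta\la x,w\ra=\la x+s,w+c\ra,\qquad S_q\la x,w\ra=\la qx,q^2w\ra,\qquad \tau=T_{(e,0)}.$$
These maps are affine, since $T_\theta(x,y)=(x+s,\ y+2s\cdot x+|s|^2+c)$ and $S_q(x,y)=(qx,q^2y)$. We write $\la\theta\ra=\la s,c\ra$ and $o_m=\la me,0\ra$.

For $F:\R^{d-1}\to\R$ let $[F]=\{\la x,w\ra:w>F(x)\}$. Call $F$ \emph{admissible} if $F(x)+|x|^2$ is convex; then $[F]$ is a figure. Admissibility is a local property and is preserved by maxima. A smooth function whose Hessian has norm at most $2$ is admissible.

\paragraph{Computations} A \emph{rule system} consists of a finite set $\Gamma$ of colours, prescribed colours for $0$ and $1$, and finitely many \emph{rules}. A rule is a finite list of triples $(q_i,b_i,\gamma_i)$ with $q_i\in\{1,\dots,12\}$, $b_i\in\N$ and $\gamma_i\in\Gamma$. A \emph{solution} is a map $\chi:\N\to\Gamma$ with the prescribed values such that for no rule and no $t\in\N$ do we have $\chi(q_it+b_i)=\gamma_i$ for all $i$.

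Let $\Lambda$ be a finite alphabet with a distinguished letter $*$. For a sequence $\sigma=(\sigma_j)_{j\in\N}$ in $\Lambda$, put $\hat\sigma(2^j)=\sigma_j$, and $\hat\sigma(m)=*$ if $m$ is not a power of $2$. The next lemma combines the tiling description of computations \cite{Wang,Buchi} with the familiar coding of pairs by $2^j3^k$.

\begin{lem}\label{lem:rules}
If $\sigma$ is computable, there are a solvable rule system and a map $\pi:\Gamma\to\Lambda$ such that $\pi\circ\chi=\hat\sigma$ for every solution $\chi$.
\end{lem}
\begin{proof}
Take a deterministic Turing machine with a one-way infinite tape, holding an infinite input word on a read-only track. It computes $\sigma_0,\sigma_1,\dots$ in turn and halts if it finds a disagreement with the input. In its space-time diagram, let $Z(j,k)$ record the contents of square $j$ at time $k$, the state if the head is there, and whether $j=0$ and whether $k=0$. The next symbol of a square is determined by its present symbol and those of its neighbours. So the diagrams of non-halting runs are characterised by the value of $Z(0,0)$ and finitely many forbidden windows $(Z(j+a,k+b))_{0\leq a\leq2,\,0\leq b\leq1}$. There is exactly one such diagram, and its input is $\sigma$.

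A colour consists of a diagram symbol or a blank, together with a bit. Prescribe (blank, $0$) at $0$ and $(Z(0,0),1)$ at $1$. Forbid a non-blank at $t$ together with a blank at $2t$ or $3t$. Forbid the forbidden windows at the positions $2^a3^bt$. Forbid different bits at $t$ and $2t$, and the bit $1$ at $2t+3$. In every solution, $2^j3^k$ carries $Z(j,k)$, and the bit is $1$ exactly at the powers of $2$. Putting blanks at all other positions gives a solution. Let $\pi$ return the input letter of a non-blank colour with bit $1$, and $*$ for other colours.
\end{proof}

We now fix constants that depend only on $d$. Let $\rho=1/24$. Let $\beta:\R^{d-1}\to[0,1]$ be smooth, equal to $1$ for $|x|\leq\rho/2$ and to $0$ for $|x|\geq\rho$. Choose $0<\eps<1/16$ so small that
$$F_A(x)=\eps\Big(1-2\sum_{m\in A}\beta(x-me)\Big)$$
is admissible for every $A\subseteq\N$. Let $B$ be a rational open box around the origin, in ordinary coordinates, contained in $\{\la x,w\ra:|x|<\rho/2,\ |w|<\eps/144\}$.

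\begin{lem}\label{lem:masks}
If $\sigma$ is computable, there is an $\exists$-definable set $\mathcal V$ of tuples $(V_a)_{a\in\Lambda}$ of figures such that:
\begin{enumerate}
\item[(i)] every tuple in $\mathcal V$ has $\tau^mB\subseteq V_{\hat\sigma(m)}$ for all $m\in\N$;
\item[(ii)] for some tuple in $\mathcal V$ and all $a$, each $\la x,w\ra\in V_a$ either has $w>\eps$, or has $w>-\eps$ and $|x-me|<\rho$ for some $m\in\N$ with $\hat\sigma(m)=a$.
\end{enumerate}
\end{lem}
\begin{proof}
Take the system of Lemma \ref{lem:rules}, with prescribed colours $\gamma^0,\gamma^1$. Let $\mathcal V$ consist of the tuples for which there are figures $W$, $M$ and $X_\gamma$ ($\gamma\in\Gamma$) with
\begin{enumerate}
\item[(A1)] $B\leq W$, $\tau W\leq W$ and $W\leq\sum_\gamma X_\gamma$;
\item[(A2)] $B\cdot M=0$ and $\tau M=M$;
\item[(A3)] $0\neq X_\gamma\cdot X_{\gamma'}\leq M$ for $\gamma\neq\gamma'$;
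\item[(A4)] $B\leq X_{\gamma^0}$, $\tau B\leq X_{\gamma^1}$, and $X_\gamma\leq V_{\pi(\gamma)}$ for all $\gamma$;
\item[(A5)] $W\cdot\prod_i(\tau^{b_i}S_{q_i})^{-1}X_{\gamma_i}\leq M$ for every rule.
\end{enumerate}
This set is $\exists$-definable by Lemma \ref{lem:maps}.

(i) The open set $\tau^mB$ lies in $W$, is covered by the sets $\cl X_\gamma$, and misses $\cl M$. For $\gamma\neq\gamma'$ the open convex sets $X_\gamma$ and $X_{\gamma'}$ meet, so $\cl X_\gamma\cap\cl X_{\gamma'}=\cl(X_\gamma\cap X_{\gamma'})\subseteq\cl M$. Being connected, $\tau^mB$ lies in exactly one $\cl X_\gamma$, and hence in $X_\gamma$. Call this colour $\chi(m)$. If a rule were violated at $t$, then $o_t$ would belong to the left side of (A5), since $\tau^bS_qo_t=o_{qt+b}$. But $o_t\notin M$. With (A4), this shows that $\chi$ is a solution and gives (i).

(ii) For a solution $\chi$ put $W=[F_\N]$, $X_\gamma=[F_{\chi^{-1}(\gamma)}]$, $V_a=[F_{\hat\sigma^{-1}(a)}]$ and $M=[\eps/144]$. The $V_a$ are as in (ii). The $X_\gamma$ have union $W$, and any two intersect in $[\eps]$, so (A1)--(A4) hold. Let $\la x,w\ra$ belong to the left side of (A5). If $|x-te|\geq\rho$ for all $t\in\N$, then $w>F_\N(x)=\eps$. Otherwise $|x-te|<\rho$ for some $t\in\N$, and $\chi(q_it+b_i)\neq\gamma_i$ for some $i$. The point $q_ix+b_ie$ is within $1/2$ of $(q_it+b_i)e$, so $F_{\chi^{-1}(\gamma_i)}$ equals $\eps$ there. Hence $q_i^2w>\eps$. In both cases $w>\eps/144$.
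\end{proof}

\paragraph{Fixing a convex body} The following lemma is the central step.

\begin{lem}\label{lem:local}
Let $K\subseteq\R^d$ be a computable convex body and let $p\in\partial K$. There are an open neighbourhood $O$ of $p$ and an $\exists$-definable set of figures that contains $K$ and all of whose members $L$ satisfy $L\cap O=K\cap O$.
\end{lem}
\begin{proof}
\emph{Normalisation.} Choose a rational $\delta>0$ so small that the cube $Q=(-\delta,\delta)^d$ has $\la\theta-\theta'\ra\in B$ for all $\theta,\theta'\in Q$, and $|s|,|c|\leq\eps/4$ for all $(s,c)\in Q$. Put $\eta=\delta/4$ and $O=\{(x,y):|x|<\eta,\ |y|<2\eta\}$. Then $O\subseteq\la Q\ra\subseteq B$.

By Lemma \ref{lem:maps} we may apply a rational affine transformation to $K$ and $p$. We arrange that $p\in O$ and that
\begin{equation}\label{eq:graph}
(x,y)\in K\iff y>f(x)\qquad\text{for }|x|\leq1,\ y<2,
\end{equation}
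where $f$ is convex and $\eta$-Lipschitz, with $|f|\leq\eta$. To do so, take as the upward direction a rational direction pointing from $p$ into $K$. Near the vertical line through $p$, the lower boundary of $K$ is then a Lipschitz graph through $p$, and the upper boundary stays at a positive distance above it. Move the origin to a rational point within $\lambda^3$ of $p$, and apply $(x,y)\mapsto(x/\lambda^2,y/\lambda)$, for a small rational $\lambda>0$.

\emph{The instructions.} Take a computable path along the edges of the grid $\Z^d$ that starts at $0$ and visits every vertex infinitely often. If its $j$th vertex is $(k_1,\dots,k_d)$, put
$$\theta_j=2\delta\,(\{k_1\sqrt2\},\dots,\{k_d\sqrt2\}),$$
where $\{t\}$ is $t$ minus the nearest integer. Then $\theta_0=0$, the $\theta_j$ form a dense subset of $Q$, and each value recurs infinitely often. The increments $\theta_{j+1}-\theta_j$ form a computable sequence in a finite set of algebraic vectors.

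Let $U=\{(x,y):y>0\}$, so that
\begin{equation}\label{eq:half}
T_{(s,c)}U=[\,c-|x-s|^2\,]=\{(x,y):y>c+2s\cdot x-|s|^2\}.
\end{equation}
As $K$ is computable, the conditions $\la\theta_j\ra\in K$ and $\cl K\subseteq T_{\theta_j}U$ are semi-decidable from the vertex $(k_1,\dots,k_d)$. Call $j$ \emph{inner}, respectively \emph{outer}, if a fixed procedure confirms the first, respectively the second, condition within $j$ steps. Every value that meets one of the conditions is confirmed at some visit.

Let the letter $\sigma_j$ record $\theta_{j+1}-\theta_j$, whether $j$ is inner, and whether $j$ is outer. Let $*$ have increment $0$ and be neither inner nor outer. These letters form $\Lambda$. The sequence $\sigma$ is computable, so Lemma \ref{lem:masks} provides $\mathcal V$. Write $u_a$ for the increment of the letter $a$, and put
$$\xi_m=\sum_{k<m}u_{\hat\sigma(k)},\qquad g_a=\tau T_{-u_a},\qquad G_m=\tau^mT_{-\xi_m}.$$
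Every $\xi_m$ is one of the $\theta_j$, and $\xi_{2^j}=\theta_j$. Moreover $G_0$ is the identity and $G_{m+1}=g_{\hat\sigma(m)}G_m$.

\emph{The formula.} Let $P=\{(x,y):\|x\|_1<y<1/4\}$, a rational polytope with the origin in its closure. Consider the figures $L$ for which there are $(V_a)\in\mathcal V$ and figures $Y,I,J$ with
\begin{enumerate}
\item[(B1)] $Y\cdot B=L\cdot B$;
\item[(B2)] $V_a\cdot Y=V_a\cdot g_a^{-1}Y$ for every letter $a$;
\item[(B3)] $P\leq I$, $\tau I=I$, and $I\cdot V_a\leq Y$ for every inner letter $a$;
\item[(B4)] $J\leq U$, $\tau J=J$, and $Y\cdot V_a\leq J$ for every outer letter $a$.
\end{enumerate}
They form an $\exists$-definable set by Lemma \ref{lem:maps}.

\emph{Every solution agrees with $K$ on $O$.} If $z\in\la Q\ra$, then $G_mz\in\tau^mB\subseteq V_{\hat\sigma(m)}$ for all $m$. So (B1), (B2) and induction give
\begin{equation}\label{eq:copies}
z\in L\iff G_mz\in Y\qquad(z\in\la Q\ra,\ m\in\N).
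\end{equation}

Let $j$ be inner and $m=2^j$. The point $G_m\la\theta_j\ra=o_m$ lies in $\cl I$ and in the open set $V_{\sigma_j}$, hence in $\cl Y$ by (B3). By \eqref{eq:copies}, $\la\theta_j\ra\in\cl L$. Such points are dense in $K\cap\la Q\ra$. So the open set $K\cap O$ lies in $\cl L$, and hence in $L$.

Let $j$ be outer and $m=2^j$. If $z\in L\cap O$, then \eqref{eq:copies} and (B4) give $G_mz\in J\subseteq\tau^mU$, that is, $z\in T_{\theta_j}U$. Now take $z=(x_0,y_0)\in O\setminus\cl K$, so that $y_0<f(x_0)$. Choose $y_1$ strictly between these numbers, and a subgradient $2s$ of $f$ at $x_0$. The half-space $y>y_1+2s\cdot(x-x_0)$ contains $\cl K$, and its closure misses $z$. By \eqref{eq:half} it is $T_{(s,c)}U$ with $c=y_1-2s\cdot x_0+|s|^2$. Here $|s|\leq\eta/2$ and $|c|\leq2\eta+2\eta^2<\delta$, so $(s,c)\in Q$. Since $\cl K$ is compact, both properties of the half-space persist for nearby parameters. Hence $z\notin T_{\theta_j}U$ for some outer $j$, and $z\notin L$. So the open set $L\cap O$ lies in $\cl K$, and hence in $K$.

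\emph{The body $K$ is a solution.} Take $(V_a)$ from Lemma \ref{lem:masks}(ii). With $r(x)=\dist(x,\Z e)$, put $J=[-r^2]$ and $I=[\Phi]$, where $\Phi=r(1/2-r)$ for $r\leq1/4$ and $\Phi=1/16$ otherwise. Both sets are $\tau$-invariant. The function $|x|^2-r(x)^2$ is a supremum of affine functions, so $J$ is a figure. For $|x|<1/2$, the function $\Phi(x)+|x|^2$ equals $|x|/2$ up to $|x|=1/4$ and $|x|^2+1/16$ afterwards, and so is convex. By periodicity and locality, $I$ is a figure. Also $P\leq I$ and $J\leq U$.

Write $\xi_m=(s_m,c_m)$ and define
$$D(x)=f(x)-|x|^2,\qquad D_m(x)=D(x-me+s_m)-c_m\quad\text{for }|x-me|\leq1/2.$$
Let $E=\max(D_m,-2\eps)$ on these balls, for $m\in\N$, and $E=-2\eps$ elsewhere. On the sphere $|x-me|=1/2$ we have $D_m\leq\eps/2-(1/2-1/64)^2<-2\eps$. So $E$ is well defined and constant near the spheres, and it is admissible by locality. Also $E\leq\eps/2$ everywhere. Put $Y=[E]$. Then
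\begin{equation}\label{eq:Y}
\la x,w\ra\in Y\iff w>D_m(x)\qquad\text{for }|x-me|\leq1/2,\ w>-2\eps.
\end{equation}
As $D_0=D$, (B1) follows from \eqref{eq:graph} and \eqref{eq:Y}.

It remains to check (B2)--(B4) at each point $z=\la x,w\ra\in V_a$. Both components of $u_a$ have norm at most $\eps/2$. So if $w>\eps$, then $z\in Y\cap J$ and $g_az\in Y$, and all three conditions hold at $z$. Otherwise $w>-\eps$ and $|x-me|<\rho$, where $\hat\sigma(m)=a$.

For (B2), write $g_az=\la x',w'\ra$. Then $|x'-(m+1)e|<1/2$, $w'>-2\eps$, and $w'-D_{m+1}(x')=w-D_m(x)$. Apply \eqref{eq:Y}.

For (B3), let $a$ be inner. Then $\la\xi_m\ra\in K$, that is, $D_m(me)<0$. On $|x-me|<\rho$ the function $D_m$ has Lipschitz constant at most $\eta+2(\rho+\eps/4)<1/4$. So if $z\in I$, then $w>\Phi(x)\geq|x-me|/4>D_m(x)$, and $z\in Y$.

For (B4), let $a$ be outer. Then the graph of $f$ lies in $T_{\xi_m}U$, which by \eqref{eq:half} gives $D_m(x)>-|x-me|^2=-r(x)^2$. So $z\in Y$ implies $z\in J$.
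\end{proof}

\begin{thm}\label{thm:fix}
Let $n\geq3$. For every computable convex body $K\subseteq\R^{n-1}$, the region $K\times\R$ is $\exists$-definable. So is every computable real number.
\end{thm}
\begin{proof}
Cover $\partial K$ by finitely many neighbourhoods from Lemma \ref{lem:local}, and intersect the corresponding sets of figures. The intersection contains $K$, and any member $L$ agrees with $K$ on a neighbourhood of $\partial K$. By convexity $K\subseteq L$. As $L$ is connected and misses $\partial K$, we get $L=K$.

For a computable $t>0$, apply this to $K=(0,t)\times(0,1)^{d-1}$ and recover $t$ by Lemma \ref{lem:coord}. Any other computable real differs from such a $t$ by an integer.
\end{proof}

\paragraph{Computability is necessary} Let $\mu$ be the standard Gaussian measure on $\R^n$, and let $\mathcal K$ be the set of all convex regions with the metric $\mu(A\mathbin\triangle A')$. It is compact, by Blaschke's selection theorem applied in larger and larger cubes. The interiors of the convex hulls of the subsets of a fine rational grid in a large cube form a finite net of computable accuracy. Indeed, inside the cube a convex set differs from the hull of its grid points only within a thin boundary layer, and its surface area there is at most that of the cube. So $\mathcal K$, with the rational convex polytopes as basic points, is effectively compact. So are finite products of copies of $\mathcal K$ and closed rational boxes.

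Convex sets have null boundaries. Therefore the measure of any Boolean term in convex regions is a computable Lipschitz function of them. The term is $0$ exactly when its measure is $0$.

\begin{lem}\label{lem:nec}
An isolated tuple of polytopes is affine equivalent to a tuple of computable polytopes. An isolated convex body is affine equivalent to a computable convex body.
\end{lem}
\begin{proof}
For an isolated $\bar r$, take $\bar C$ from Lemma \ref{lem:cert}, and a rational $\kappa>0$ below the measures of all non-zero cells of $(\bar r,\bar C)$. Say that $(\bar r',\bar C')$, with $\bar C'$ convex, \emph{matches} if its cells have measure $0$ where those of $(\bar r,\bar C)$ are $0$, and measure at least $\kappa$ elsewhere. Then $\bar r'$ is an affine image of $\bar r$. Note also that, by (F1), each point of a $\Q$-semialgebraic set lies in a subset of it of the form $\{P=0,Q_1\geq\kappa',\dots,Q_l\geq\kappa'\}$, with $\kappa'>0$ rational. Call such a subset a \emph{closed piece}.

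Let $\bar r$ be a tuple of polytopes. Write $\bar r=\bar r(a)$, where $\bar r(\cdot)$ is a fixed tuple of Boolean terms in half-spaces and $a$ lists their coefficients. Affine equivalence of $\bar r(b)$ and $\bar r(b')$ is a $\Q$-semialgebraic equivalence relation on coefficient lists. Take a selector by (F2), and a closed piece $Z$ of its graph containing $(a,\sel a)$. Let $(b,b^*)$ range over a small closed rational box around this point, on which the normals do not vanish. The triples $(b,b^*,\bar C')$ with $(b,b^*)\in Z$ and $(\bar r(b),\bar C')$ matching form the non-empty zero set of a computable function. On this set $b^*=\sel b=\sel a$. By (F3), $\sel a$ is computable, and $\bar r(\sel a)$ is the required tuple.

Now let $R$ be an isolated convex body, and let $m_k(R)$ be the vector of its moments $\int_Rx^\alpha dx$ with $|\alpha|\leq k$. Change of variables gives a $\Q$-semialgebraic action of the affine group on such vectors. The stabilisers of the $m_k(R)$ form a decreasing chain of real algebraic sets, since preserving the volume forces $|\det|=1$. The chain is eventually constant by Hilbert's basis theorem. The moments together determine a convex body, so for some $k$ the stabiliser of $m_k(R)$ is that of $R$. For this $k$, distinct affine images of $R$ have distinct vectors $m_k$.

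Take a selector for the orbits of the action. Replace $R$ by its affine image for which $m_k(R)$ is fixed by $\sel$, and choose $\bar C$ and $\kappa$ for this image. Let $Z$ be a closed piece of the fixed-point set of $\sel$ containing $m_k(R)$, and fix a rational box containing $R$. The matching pairs $(R',\bar C')$ with $R'\in\mathcal K$ inside the box and $m_k(R')\in Z$ again form the non-empty zero set of a computable function. On it $R'=R$. By (F3), $R$ is a computable point of $\mathcal K$.

Thus, for rational polytopes $A$, the conditions $A\cdot R\neq0$ and $A\cdot-R\neq0$ are semi-decidable. By \eqref{eq:vertex}, $R$ is the union of the simplices of those rational frames all of whose vertex cells meet $R$. Again by \eqref{eq:vertex}, if $-R$ meets the simplex and $R$ meets the vertex cells $1,\dots,n$, then the vertex cell $0$ lies in $-R$. Such cells cover $-R$. For given $z\in-R$, take rational $v_1,\dots,v_n\in R$ spanning a simplex with $z$, and a rational $v_0\in-R$ interior to that simplex. Hence $R$ and $-R$ are both recursively enumerable unions of rational balls.
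\end{proof}

\paragraph{Affine completeness} A \emph{computable cylinder} is the image of $K\times\R$, for a computable convex body $K\subseteq\R^{n-1}$, under an affine transformation with computable coefficients. Recall that a tuple is isolated when it satisfies an existential affine-complete formula in the full model.

\begin{thm}\label{thm:main}
Let $n\geq3$.
\begin{enumerate}
\item[(1)] Every tuple of Boolean combinations of computable half-spaces and computable cylinders is isolated.
\item[(2)] A tuple of polytopes in $\R^n$ is isolated if and only if it is affine equivalent to a tuple of computable polytopes.
\item[(3)] For a convex body $K\subseteq\R^{n-1}$, the prism $K\times(0,1)$ is isolated if and only if $K$ is affine equivalent to a computable convex body.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Computable half-spaces are $\exists$-definable by Theorem \ref{thm:fix} and Lemma \ref{lem:coord}. Let $C$ be a computable cylinder, with computable direction $v$. Permuting the coordinates only permutes the standard frame, so we may assume that the last coordinate of $v$ is non-zero. The section $K$ of $C$ by $x_n=0$ is a computable convex body. Both $v$ and $K\times\R$ are $\exists$-definable by Theorem \ref{thm:fix}. Now $C$ is the only cylinder in direction $v$ that agrees with $K\times\R$ on $x_n=0$, so it is $\exists$-definable by Lemma \ref{lem:section}. Form the Boolean combinations and apply Lemma \ref{lem:frame}.

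(2) Combine (1) and Lemma \ref{lem:nec}.

(3) If $K$ has a computable affine image, apply (1). Conversely, let the prism be isolated. By Lemma \ref{lem:nec} it has a computable affine image $R$. Choose a rational point $z\in R$, and $n$ rational rays from $z$ that leave $R$ at affinely independent points in the relative interior of the image of $K\times\{0\}$. These exit points are computable, because membership in $R$ and in $-R$ is semi-decidable. So the hyperplane through $z$ parallel to the one they span has a computable affine parametrisation by $\R^{n-1}$. The preimage of $R$ under it is a computable convex body affine equivalent to $K$.
\end{proof}

For example, neither a disc nor a trapezium whose parallel sides have ratio $\pi$ is isolated in the plane, but the prisms over both are isolated in $\R^3$. Non-polyhedral witnesses are unavoidable even for the second prism. By (F1), an existential formula that has a solution and witnesses consisting of polytopes also has an algebraic solution.

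\section{Open Problems}

Theorem \ref{thm:plane} describes all isolated regions of the plane. For $n\geq3$ we have exact answers for polytopes and for prisms over convex bodies, but not for all regions. An isolated convex body must have a computable affine image, and Proposition \ref{prop:ball} shows that this is not sufficient. Which geometric condition on the boundary has to be added? One can also ask which regions become describable when a block of universal quantifiers is allowed after the existential ones. Finally, the problem raised in \cite{Try26} of axiomatising the theory of $\mf M^3$ is not addressed here, although Lemma \ref{lem:coord} supplies existential fixing formulas for it in every dimension.

\end{document}
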